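\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\begin{document}
\title{A Short Proof of the Line-Sampling Coreset\\ for Projective Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projective clustering asks for $k$ linear $j$-dimensional subspaces that minimize the sum of squared distances to $n$ points in $\R^d$. Statman, Rozenberg and Feldman construct a coreset for this problem by sampling lines through the origin. Their main theorem gives an explicit error bound, size $O(m^*\log n)$ and time $O(ndm^*\log n)$, where $m^*$ is the number of lines needed to reach a given fraction of the optimal cost. We prove these bounds from scratch in about two pages, by the triangle inequality, convexity and expanding squares. The size improves to $O(m^*+\log n)$ with high probability. The published algorithm does not satisfy the theorem as printed, so we repair it and give examples that show why.
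\end{abstract}

\section{Introduction}

\paragraph{Clustering and $k$-Means++.}
The seeding of Arthur and Vassilvitskii~\cite{AV} draws each new center with probability proportional to its squared distance from the earlier centers. With $k$ draws it gives an $O(\log k)$-approximation for $k$-means, and Reddy~\cite{Reddy} recently determined the exact ratio. Aggarwal, Deshpande and Kannan~\cite{ADK} showed that $O(k)$ draws give a constant factor; see also~\cite[Appendix~C]{HT}. Later bounds of this kind have leading constants $8$~\cite{Wei}, $5$~\cite{MRS} and about $2.618$~\cite{KN}.

\paragraph{Coresets.}
A coreset is a small set whose cost is close to that of the input for every candidate solution. A classical construction moves the points a short distance to a few locations and merges the points that meet~\cite{HM,FSS}. For $k$-means, the locations can be chosen by the seeding above~\cite{Stream}. Bhattacharya and Jaiswal~\cite{BJ} bound the resulting size in terms of how fast the optimal cost falls as centers are added.

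\paragraph{Coresets for projective clustering.}
Statman, Rozenberg and Feldman~\cite{SRF} take the locations to be lines through the origin. Write $\opt(P,k,j)$ for the optimal cost of $k$ subspaces of dimension $j$. Given an $\alpha$-approximate solution $\tilde C$, their algorithm samples lines until the cost drops below $a=\eps\,\cost(P,\tilde C)$, and returns one scaled input point per line. Their main theorem~\cite[Theorem~20]{SRF} asserts that, for every $\psi\in(0,1)$, the output is a coreset with relative error
\begin{equation}\label{eq:target}
\eps'=\Big(\frac1\psi+2\psi\Big)\eps\alpha+2\psi .
\end{equation}
It also asserts size $O(m^*\log n)$ and time $O(ndm^*\log n)$, where $m^*$ is the least $m$ with $\opt(P,m,1)\le\eps\alpha\,\opt(P,k,j)$.

Their development uses a surrogate distance on the sphere, a trigonometric comparison with the true distance, two kinds of relaxed metric, and three results from~\cite{SRF2}. The size bound is obtained by a citation of~\cite{BJ}, which treats point centers. We know of no other proof.

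\subsection{Our contribution}
We give a direct proof that uses none of this machinery and no result on $k$-means++. It has three steps.
\begin{enumerate}
\item If a cluster costs noticeably more than twice its optimum, then a sample from it corrects this with constant probability. Hence $O(m)$ samples come within any factor $\lambda>2$ of the best $m$ lines (Theorem~\ref{thm:lines}).
\item Merging the points on each line causes an error that is controlled by two computable numbers. These are the cost $B$ of the lines and the gain $G$ from recentering them (Lemma~\ref{lem:merge}).
\item We stop when $B+G$ is small. If $B$ is near its target and $G$ is still large, then the recentered lines are cheap, so step~(i) applies again and makes $B$ smaller (Theorem~\ref{thm:main}).
\end{enumerate}

\paragraph{Relation to the printed statement.}
Theorem~20 of~\cite{SRF} is false if read literally; Section~\ref{sec:examples} gives three counterexamples. Theorem~\ref{thm:main} proves its error, size and time bounds, with a scaled subset of the input as output and with no loss in $\eps'$ or $m^*$, after the following repairs.
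\begin{itemize}
\item We change the output weights and the stopping test. The new weights use the number $\eps\alpha$. We also sample by the true squared distance to the lines.
\item We define $m^*$ through the threshold $a$ that the algorithm receives. This is the printed $m^*$ when $a=\eps\alpha\,\opt(P,k,j)$, in particular when $\alpha$ is the ratio that $\tilde C$ attains.
\item The algorithm is randomized, so size and time are bounded with high probability. The error bound holds on every run.
\end{itemize}
Corollary~\ref{cor:orig} covers the original stopping test. Appendix~\ref{app}, which the main proof does not use, recovers the $O(\log k)$-approximation of~\cite[Theorem~14]{SRF}.

\paragraph{Earlier ideas that we use.}
Sampling lines and merging along them is the idea of~\cite{SRF}. Representing a line by its projection matrix is classical~\cite{CHS}. Lemma~\ref{lem:geo}(i) is a weighted form of~\cite[Lemma~3.1]{AV}. Counting expensive clusters, each of which is corrected by a sample near its center, is the method of~\cite{ADK}. Reddy~\cite{Reddy} also uses samples that bring a cluster back to twice its optimal cost. Lemma~\ref{lem:merge} adapts the usual movement bound and centroid identity, and a dichotomy between stopping and reducing the cost appears in~\cite{FSS}. What we add is the convexity argument of Lemma~\ref{lem:good}, the test on $B+G$, and the final scaling.

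\section{$k$-Line Clustering}\label{sec:lines}
This section bounds the cost of lines sampled by Algorithm~\ref{alg:lines}. All lines and subspaces contain the origin, and $\ell(x)$ is the line spanned by $x\ne0$.

\begin{Definition}[cost and opt]
Let $P\subseteq\R^d$ be finite, with weights $w:P\to[0,\infty)$. For a finite set $S$ of subspaces, let $\dist(p,S)$ be the distance from $p$ to their union, with $\dist(p,\emptyset)=\norm p$. For $A\subseteq P$ put
\[
\cost(A,S)=\sum_{p\in A}w(p)\,\dist(p,S)^2 .
\]
Let $\opt(P,k,j)$ be the minimum of $\cost(P,S)$ over sets $S$ of at most $k$ subspaces of dimension $j$.
\end{Definition}

Since $\dist(sp,S)=|s|\,\dist(p,S)$, replacing each $p$ by $\sqrt{w(p)}\,p$ with weight $1$ changes no cost. We do this once and discard zero vectors. From now on $P$ is a nonempty multiset of nonzero vectors, and all weights are $1$.

\begin{algorithm}[ht]
\caption{\textsc{Sample-Lines}$(P)$}\label{alg:lines}
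$L_0\gets\emptyset$\;
\For{$t=0,1,2,\dots$}{
\lIf{$\cost(P,L_t)=0$}{$L_{t+1}\gets L_t$}
\lElse{draw $y\in P$ with probability $\dist(y,L_t)^2/\cost(P,L_t)$ and set $L_{t+1}\gets L_t\cup\{\ell(y)\}$}
}
\end{algorithm}

In the next two lemmas, $A\subseteq P$ is nonempty, $L$ is a finite set of lines, and $T=\cost(A,\ell(x))$ for some $x\neq0$. For $q\in A$ put
\[
F_q=\cost(A,\ell(q)),\qquad \mu(q)=\frac{\norm q^2}{W},\qquad\text{where } W=\sum_{p\in A}\norm p^2 .
\]
We write $\E_\mu$ for the average over $q\in A$ with weights $\mu(q)$.

\begin{Lemma}\label{lem:geo}
The following hold.
\begin{enumerate}
\item $\E_\mu F_q\le 2T$.
\item $\big|\dist(q,L)/\sqrt{\mu(q)}-\sqrt{\cost(A,L)}\big|\le\sqrt{F_q}$ for every $q\in A$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\phi(p)=pp^{\top}/(\sqrt2\norm p^2)$. If $\theta$ is the angle between nonzero vectors $p$ and $q$, then $\norm{\phi(p)-\phi(q)}^2=1-\cos^2\theta$ in the Frobenius norm. Therefore
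\begin{equation}\label{eq:embed}
\dist(p,\ell(q))=\norm p\cdot\norm{\phi(p)-\phi(q)} .
\end{equation}
(i) With $v_p=\phi(p)-\phi(x)$ we have $T=W\,\E_\mu\norm{v_q}^2$, so
\[
\E_\mu F_q=W\sum_{p,q\in A}\mu(p)\mu(q)\norm{v_p-v_q}^2=2T-2W\norm{\E_\mu v_q}^2\le2T .
\]
(ii) By \eqref{eq:embed}, $\dist(p,L)/\norm p$ is the distance from $\phi(p)$ to a fixed set, or the constant $1$ if $L=\emptyset$. It is thus $1$-Lipschitz in $\phi(p)$, which gives
\[
\Big|\frac{\norm p}{\norm q}\dist(q,L)-\dist(p,L)\Big|\le\dist(p,\ell(q))\qquad\text{for all }p\in A .
\]
View the three terms as vectors indexed by $p\in A$. Their Euclidean norms are the three terms in (ii), so the triangle inequality gives the claim.
\end{proof}

\begin{Lemma}\label{lem:good}
Let $\kappa>2$, and call $q\in A$ \emph{good} if $F_q\le\kappa T$. If $\cost(A,L)>\kappa T$, then
\[
\sum_{q\text{ good}}\dist(q,L)^2\ \ge\ \big(1-\sqrt{2/\kappa}\big)^2\,\cost(A,L).
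\]
\end{Lemma}

\begin{proof}
Let $h(q)=\sqrt{F_q/(\kappa T)}$. (If $T=0$, then every $F_q$ is $0$ by Lemma~\ref{lem:geo}(i), and we take $h=0$.) The good points are those with $h(q)\le1$, and Lemma~\ref{lem:geo}(i) gives $\E_\mu h\le\sqrt{2/\kappa}<1$. Since $\sqrt{F_q}\le h(q)\sqrt{\cost(A,L)}$, Lemma~\ref{lem:geo}(ii) gives
\[
\dist(q,L)\ge(1-h(q))\sqrt{\mu(q)\,\cost(A,L)} .
\]
Square this for the good points and sum. By Jensen's inequality the result is at least
\[
\cost(A,L)\cdot\E_\mu\big[\max\{1-h,0\}^2\big]\ \ge\ \cost(A,L)\,(1-\E_\mu h)^2.\qedhere
\]
\end{proof}

\begin{Theorem}[Approximation by sampled lines]\label{thm:lines}
For every $\lambda>2$ there is a constant $c_\lambda$ such that, for all $m\ge1$, $\delta\in(0,1)$ and $t\ge c_\lambda(m+\ln(1/\delta))$, with probability at least $1-\delta$,
\[
\cost(P,L_t)\le\lambda\,\opt(P,m,1).
\]
\end{Theorem}

\begin{proof}
Fix $\kappa\in(2,\lambda)$. Partition $P$ into clusters $A_i$ by the nearest of $m$ optimal lines, and let $T_i$ be the cost of $A_i$ on its line. Call $A_i$ \emph{open} at time $t$ if $\cost(A_i,L_t)>\kappa T_i$, and \emph{closed} otherwise. Costs never increase, so closed clusters stay closed. Drawing a good point of an open cluster closes it.

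Suppose that $\cost(P,L_t)>\lambda\,\opt(P,m,1)=\lambda\sum_iT_i$. Then the open clusters carry at least a fraction $1-\kappa/\lambda$ of the cost. By Lemma~\ref{lem:good}, the next draw closes one of them with probability at least
\[
\gamma=(1-\kappa/\lambda)\big(1-\sqrt{2/\kappa}\big)^2 .
\]
Let $Z_t=2^{\text{number of open clusters}}$ if $\cost(P,L_t)>\lambda\,\opt(P,m,1)$, and $Z_t=0$ otherwise. We have shown that $\E Z_{t+1}\le(1-\gamma/2)\,\E Z_t$. The failure probability is therefore at most $\E Z_t\le2^me^{-\gamma t/2}$, and $c_\lambda=2/\gamma$ suffices.
\end{proof}

\section{Coresets for $k$ $j$-Subspaces}\label{sec:coreset}
We now replace the points nearest to each sampled line by one point on that line.

\begin{Definition}[coreset]
A finite set $C\subseteq\R^d$ is an \emph{$\eps$-coreset} of $P$ for $k$ $j$-subspaces if
$|\cost(C,S)-\cost(P,S)|\le\eps\,\cost(P,S)$
for every set $S$ of $k$ subspaces of dimension $j$.
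\end{Definition}

\begin{Definition}[merging]\label{def:merge}
Let $Y\subseteq P$ be a nonempty set of points that span distinct lines. Partition $P$ into cells $P_y$, $y\in Y$, by the nearest line $\ell(y)$. For $p\in P_y$ write $p=s_p\,y/\norm y+r_p$ with $r_p\perp y$, and put
\[
\tau_y=\Big(\sum_{p\in P_y}s_p^2\Big)^{1/2},\qquad c_y=\tau_y\frac{y}{\norm y},\qquad z_y=\frac1{\tau_y}\sum_{p\in P_y}s_pr_p .
\]
Here $\tau_y>0$ because $y\in P_y$. Finally, let
\[
C=\{c_y:y\in Y\},\qquad B=\sum_{p\in P}\norm{r_p}^2,\qquad G=\sum_{y\in Y}\norm{z_y}^2 .
\]
\end{Definition}

\begin{Lemma}\label{lem:merge}
For every nonempty finite set $S$ of subspaces, the following hold.
\begin{enumerate}
\item $\big|\sqrt{\cost(C,S)}-\sqrt{\cost(P,S)}\big|\le\sqrt B$.
\item $\cost(P,S)\le\cost(C,S)+2\sqrt{G\,\cost(C,S)}+B$.
\item $\opt(P,|Y|,1)\le B-G$. In particular $G\le B$.
\end{enumerate}
\end{Lemma}

\begin{proof}
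(i) By homogeneity, $\cost(C,S)=\sum_{p\in P}\dist(p-r_p,S)^2$. Each $\dist(p-r_p,S)$ is within $\norm{r_p}$ of $\dist(p,S)$. Apply the triangle inequality in $\R^P$.

(ii) Fix $y$, and let $N$ be the projection onto the orthogonal complement of a subspace in $S$ nearest to $c_y$. Then
\[
\cost(P_y,S)\le\sum_{p\in P_y}\norm{Np}^2=\norm{Nc_y}^2+2\langle Nc_y,z_y\rangle+\sum_{p\in P_y}\norm{Nr_p}^2 .
\]
Sum over $y$, using $\norm{Nc_y}=\dist(c_y,S)$ and the Cauchy--Schwarz inequality.

(iii) Serve $p\in P_y$ by the point $(s_p/\tau_y)(c_y+z_y)$ of the line $\ell(c_y+z_y)$. The cell then costs
\[
\sum_{p\in P_y}\Big\lVert r_p-\frac{s_p}{\tau_y}z_y\Big\rVert^2=\sum_{p\in P_y}\norm{r_p}^2-\norm{z_y}^2 .
\]
Sum over $y$.
\end{proof}

\begin{algorithm}[ht]
\caption{\textsc{Line-Coreset}$(P,a,\eta)$}\label{alg:core}
\Repeat{$B+G\le4a$}{
run one more step of Algorithm~\ref{alg:lines}, and let $Y$ be the set of points drawn so far\;
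compute $C$, $B$ and $G$ as in Definition~\ref{def:merge}\;
}
$b\gets\sqrt{\eta B/a}$ and $g\gets\sqrt{\eta G/a}$\;
\Return $C'=\dfrac{\sqrt{1+b+g}}{1+b}\cdot C$\;
\end{algorithm}

The loop ends within $n$ rounds, since each round adds a new line and $B=G=0$ once the lines contain $P$. As in~\cite{SRF}, the threshold $a$ is positive.

\begin{Theorem}[Coreset for non-affine projective clustering]\label{thm:main}
Let $P$ be a weighted set of $n\ge2$ points in $\R^d$. Let $k\ge1$, $1\le j\le d$, $\eps>0$, $\alpha\ge1$ and $\psi\in(0,1)$. Let
\[
0<a\le\eps\alpha\,\opt(P,k,j),
\]
for example $a=\eps\,\cost(P,\tilde C)$ for an $\alpha$-approximation $\tilde C$. Let $m^*$ be the least $m\ge1$ with $\opt(P,m,1)\le a$, and let $C'$ be the output of \textsc{Line-Coreset}$(P,a,\eps\alpha)$.
\begin{enumerate}
\item $C'$ consists of scaled input points and is a $\sqrt{8\eps\alpha}$-coreset for $k$ $j$-subspaces. In particular it is an $\eps'$-coreset for the $\eps'$ of \eqref{eq:target}.
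\item The running time is $O(nd\,|C'|)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$ we have $|C'|=O(m^*+\log(1/\delta))$.
\end{enumerate}
The implied constants are absolute. Taking $\delta=1/n$ gives size $O(m^*+\log n)$, and hence size $O(m^*\log n)$ and time $O(ndm^*\log n)$.
\end{Theorem}

\begin{proof}
(i) Fix a set $S$ of $k$ $j$-subspaces and put $\eta=\eps\alpha$. Since $\cost(P,S)\ge a/\eta>0$, we have $B\le b^2\cost(P,S)$ and $G\le g^2\cost(P,S)$. Define $x\ge0$ by $\cost(C,S)=(1+b)^2x^2\,\cost(P,S)$. Lemma~\ref{lem:merge}(i) gives $x\le1$, and Lemma~\ref{lem:merge}(ii) gives $1-b^2\le(1+b)^2x^2+2g(1+b)x$. Divide by $1+b$ and use $2x\le x^2+1$ to get $1-b\le(1+b+g)x^2+g$. Thus
\[
1-(b+g)\ \le\ (1+b+g)x^2\ \le\ 1+(b+g).
\]
The middle term is $\cost(C',S)/\cost(P,S)$. By the stopping test and the AM--GM inequality,
\[
b+g\le\sqrt{2(b^2+g^2)}\le\sqrt{8\eta}\le\eta/\psi+2\psi\le\eps' .
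\]

(ii) If we store the nearest line of each point, a round takes $O(nd)$ time. It remains to count rounds. Let $c$ be the constant of Theorem~\ref{thm:lines} for $\lambda=7/3$, and put
\[
t=\lceil c\,(m^*+\ln(2/\delta))\rceil,\qquad t'=\lceil c\,(t+\ln(2/\delta))\rceil=O(m^*+\log(1/\delta)).
\]
Let the sampling continue past the stopping time, and index $B$ and $G$ by the round. By Theorem~\ref{thm:lines} and a union bound, with probability at least $1-\delta$,
\[
B_t\le\tfrac73\,a\qquad\text{and}\qquad B_{t'}\le\tfrac73\,\opt(P,t,1).
\]
Assume both. If the test fails in round $t$, then $G_t>4a-B_t$, and Lemma~\ref{lem:merge}(iii) gives
\[
\opt(P,t,1)\le B_t-G_t<2B_t-4a\le\tfrac23\,a .
\]
Hence $B_{t'}+G_{t'}\le2B_{t'}\le\frac{28}{9}a<4a$, and the algorithm stops by round $t'$.
\end{proof}

This completes the main proof. The original stopping test needs only part~(i) of Lemma~\ref{lem:merge} and does not use $\eps\alpha$, but it loses a constant factor in the definition of $m^*$.

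\begin{Corollary}[The original stopping test]\label{cor:orig}
In the setting of Theorem~\ref{thm:main}, stop as soon as $B<a$ and return $C$. Then $C$ is an $\eps'$-coreset. For fixed $\lambda>2$ and any $m$ with $\lambda\,\opt(P,m,1)<a$, its size is $O(m+\log(1/\delta))$ with probability at least $1-\delta$.
\end{Corollary}

\begin{proof}
Put $\eta=\eps\alpha$. By Lemma~\ref{lem:merge}(i) the relative error is at most
\[
2\sqrt\eta+\eta\le2\sqrt\eta\,(1+\sqrt\eta)\le2\sqrt{2\eta(1+\eta)}\le\eta/\psi+2\psi(1+\eta)=\eps' .
\]
The size bound is Theorem~\ref{thm:lines}.
\end{proof}

\section{Comparison with the Printed Statement}\label{sec:examples}
Nothing in this section is needed for the proofs above. The three examples have unit weights, $k=2$ and an optimal $\tilde C$. The vectors $e_i$ and $f_h$ are orthonormal.

\paragraph{The output weights.}
Algorithm~3 of~\cite{SRF} multiplies each sampled point by the total weight of its cell. Take $P=\{e_i,2e_i:i=1,2,3\}$, $j=\alpha=1$ and $\eps$ small. One point is drawn from each axis and is multiplied by $2$. If $S$ consists of the first two axes, then $\cost(P,S)=5$. The output costs $4$ or $16$, or else $2$ or $8$ if the factor is read as a weight. The error is at least $1/5$, whereas $\eps'\to0$ when $\psi=\sqrt\eps\to0$.

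\paragraph{The stopping test.}
Let $0<s\le1/2$ and $P=\{e_{i(h)}+sf_h:1\le h\le n\}$, where $i(h)$ takes each of the values $1,2,3$ exactly $n/3$ times. Take $j=\alpha=1$, and choose $\eps$ so that $a=ns^2$. The three lines $\ell(e_i)$ cost $ns^2$, so $m^*\le3$. Any two lines lie in a plane, and the squared distances of $e_1,e_2,e_3$ from a plane sum to at least $1$. Hence $\sqrt{\opt(P,2,1)}\ge\sqrt{n/3}-s\sqrt n$, and $\eps=O(s^2)$ can be made arbitrarily small.

The squared distance from one input point to the line through another is at least $1+s^2-1/(1+s^2)$. Therefore any $t$ lines through input points cost at least
\[
(n-t)\,s^2\,\frac{2+s^2}{1+s^2}.
\]
This is below $a$ only if $t>n/(2+s^2)$. So the printed test produces $\Omega(n)$ points, although $m^*\le3$. Letting $n\to\infty$ and $s\to0$ also shows that Theorem~\ref{thm:lines} and Corollary~\ref{cor:orig} fail for every $\lambda<2$.

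\paragraph{The role of $\alpha$ in $m^*$.}
Let $P=\{e_1,\dots,e_n\}$ with $4\mid n$, and take $j=n/4$, $\eps=1/100$ and $\psi=1/10$. For $\alpha=1$ we have $\eps'<1$. Any $n/2$ points lie in two $j$-subspaces and $P$ does not, so an $\eps'$-coreset has more than $n/2$ points. But the same $\tilde C$ is an $\alpha$-approximation for every $\alpha\ge1$, the call in~\cite{SRF} does not depend on $\alpha$, and the printed $m^*$ equals $1$ for large $\alpha$. Thus no algorithm with those inputs satisfies the printed size bound when $\alpha$ is an arbitrary upper bound on the ratio.

\paragraph{The sampling distribution.}
The analysis in~\cite{SRF} uses the surrogate cost $\norm p^2(2-2|\cos\theta|)$, where $\theta$ is the angle between $p$ and its nearest line; the pseudocode there omits the factor $\norm p^2$. This surrogate lies between $\norm p^2\sin^2\theta$ and twice that value. Sampling by it therefore lowers each probability by a factor of at most $2$. Theorems~\ref{thm:lines} and~\ref{thm:main} and Corollary~\ref{cor:orig} hold for that distribution too, with $\gamma/2$ in place of $\gamma$.

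\appendix
\section{Approximation with Exactly $k$ Lines}\label{app}
Lemma~\ref{lem:geo} also lets the standard analysis of $k$-means++ run directly on lines. The argument below is that of~\cite{AV}, with Dasgupta's accounting~\cite{Das,MRS}.

\begin{Theorem}
For every $k\ge1$ we have $\E\,\cost(P,L_k)\le8(2+\ln k)\,\opt(P,k,1)$, and $L_k$ is computed in $O(ndk)$ time.
\end{Theorem}

By Markov's inequality, the ratio is at most $8(2+\ln k)/\delta$ with probability at least $1-\delta$. This is below the bound $1024(1+\ln k)/\delta^2$ of~\cite[Theorem~14]{SRF}.

\begin{proof}
Each draw takes $O(nd)$ time. Fix $k$ optimal clusters $A_i$, possibly empty, with optimal costs $T_i$. Condition on the past and on draw $t+1$ falling in $A_i$, and let $F=\cost(A_i,L_t)$. By Lemma~\ref{lem:geo}(ii), the point $q$ is drawn with probability at most $4\mu(q)\max\{F,F_q\}/F$. The cluster then costs at most $\min\{F,F_q\}$, so its expected new cost is at most $4\,\E_\mu F_q\le8T_i$. Hence the total cost $H_t$ of the clusters hit by time $t$ satisfies $\E H_t\le8\,\opt(P,k,1)$.

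Let $u_t\ge k-t$ be the number of other clusters, $U_t$ their total cost, and $R_t=U_t/u_t$, with $0/0=0$. Call a draw a \emph{repeat} if its cluster was already hit. A repeat does not increase $R_t$. Any other draw removes an unhit cluster chosen in proportion to its cost, and by Cauchy--Schwarz the expected cost of that cluster is at least the average $R_t$. So $R_t$ is a supermartingale. Let $I_t$ indicate that draw $t+1$ is a repeat. If $U_k>0$ then $u_k=\sum_{t=1}^{k-1}I_t$, and therefore
\[
\E U_k=\sum_{t=1}^{k-1}\E[I_tR_k]\le\sum_{t=1}^{k-1}\E[I_tR_t]
=\sum_{t=1}^{k-1}\E\Big[\frac{H_t}{H_t+U_t}\cdot\frac{U_t}{u_t}\Big]
\le\sum_{t=1}^{k-1}\frac{8\,\opt(P,k,1)}{k-t}.
\]
Adding $\E H_k$ gives the claim.
\end{proof}

\end{document}
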